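# EXACT CONIC EQUIVALENTS FOR RATIO GAMES AND FOR SEQUENCES OF PROGRAMS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In their study of attrition games, Isbell and Marlow [11] optimized a ratio of linear forms through a sequence of linear programs, each built from the answer to the one before. Charnes and Cooper [5] showed that the sequence is unnecessary. When the sign of the denominator is known, one linear program, written down directly from the data, suffices. Schaible [17] extended their transformation to a concave numerator over a convex denominator.

The situation has been different when the least of several ratios is to be maximized, or when two opponents control one ratio. Such problems include von Neumann's expanding economy [22], Shapley's stochastic game with one position [19], and the generalized eigenvalue problems of control [4]. They are solved by bisection, by sequences of programs [6], or by special interior-point methods [4, 15]. We know of no earlier convex program of polynomial size, written down directly from the data, that solves them exactly in general. Models with several stages add a further difficulty, because the value of one stage becomes a coefficient of the next.

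Behind these cases lies the question of which computations can be replaced by one convex program. Linear programs simulate Boolean computations [7], and semidefinite programs can compare numbers given by arithmetic circuits [21]. For real data, Baes, Diehl and Necoara [1] obtain continuous maps as solutions of parametric convex programs, which need not have a finite description. Hempel, Goulart and Lygeros [9] obtain continuous piecewise affine maps from linear programs. Kolman, Koreček and Tiwary [12] recently showed that the optimum over a tractable rational polytope is the difference of the optima of two fixed linear programs of polynomial size. Beyond piecewise linear problems there are known obstacles. Some convex semialgebraic sets are not projections of any system of linear matrix inequalities [18], and the cone of $3\times3$ semidefinite matrices is not a projection of any second-order cone system [8].

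This paper proves three results.

1. A ratio game with positive numerator and denominator is solved exactly by one explicit convex system of polynomial size (Theorem 1). The strategy cones and their duals must be given by linear matrix inequalities. For polyhedral strategy sets, and hence for the least of any number of linear ratios, it is a second-order cone system.

2. Any finite sequence of steps, each determined by a conic system, can be replaced by one conic program of polynomial size, even when answers become coefficients of later steps (Theorem 2). The constraints of this program are fixed. The real data appear only in its linear functional, and the answer is $y^*/t^*$. Every polynomial-time algorithm on real numbers, with rational constants, is thereby replaced by second-order cone programs of polynomial size.

3. If the answer depends continuously on data in a compact semialgebraic set, the feasible set can also be made compact, still with polynomial size (Theorem 3). Bounds on the data and the answer are counted in the size. The individual steps may be discontinuous and unbounded.

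It follows that the maps which have such equivalents are exactly the semialgebraic maps, and that second-order cones always suffice (Theorem 4).

Several tools are borrowed. Homogenization, and the argument by recession directions, come from [5]. Linearizing products of constraints is the method of [13, 20]; what is shown here is that one fixed, small set of products is exact. Passing information through a face of a cone is the idea of Ramana's exact dual [16], which Hu [10] has carried over to second-order cones. The count of orders of magnitude in Lemma 6 is a quantitative form of the classical bound on the rank of a valuation by a transcendence degree. A related count occurs in strongly polynomial linear programming; see the account in [14].

## GENERAL RATIO MODELS

Let $X\subseteq\mathbb R^m$ and $Y\subseteq\mathbb R^n$ be nonzero closed convex cones, with dual cones $X^*$ and $Y^*$. The problem is to find

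$$\text{(1.1)}\qquad \lambda=\max_{0\ne x\in X}\ \min_{0\ne y\in Y}\ \frac{x^TAy}{x^TBy}$$

and optimal strategies. We assume that $x^TAy>0$ and $x^TBy>0$ for all nonzero $x\in X$, $y\in Y$. Given the second condition, the first can be arranged by adding a multiple of $B$ to $A$. The assumptions imply that $X^*$ and $Y^*$ have interior points. Fix such points $e$ and $e'$, and normalize strategies by $e^Tx=e'^Ty=1$.

The normalized strategy sets are compact and convex. The value of the bilinear game $A-\mu B$ on them is continuous and strictly decreasing in $\mu$, and it has a positive zero. By the minimax theorem this zero is $\lambda$, and optimal strategies exist. They are characterized by

$$\text{(1.2)}\qquad (A-\lambda B)^Tx\in Y^*,\qquad (\lambda B-A)y\in X^*.$$

A *description* of a cone is a formula $K=\{\pi z: L(z)\succeq0\}$, where $\pi$ and $L$ are linear and $L(z)$ is a symmetric matrix. We assume that descriptions of $X,Y,X^*,Y^*$ are given. For two described cones, let $L\otimes L'$ be the linear map that sends $zz'^T$ to the Kronecker product $L(z)\otimes L'(z')$, and put

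$$K\otimes K'=\{\pi Z\pi'^T:\ (L\otimes L')(Z)\succeq0\}.$$

This cone contains $xx'^T$ whenever $x\in K$ and $x'\in K'$.

**LEMMA 1:** If $M\in K\otimes K'$, $p\in K^*$ and $q\in K'^*$, then $p^TMq\ge0$. If equality holds for interior points $p$ and $q$, then $M=0$.

**PROOF:** The cone $\{z:L(z)\succeq0\}$ is dual to $\{L^*(P):P\succeq0\}$. By the bipolar theorem, $\pi^Tp=\lim L^*(P_k)$ with $P_k\succeq0$. Likewise $\pi'^Tq=\lim L'^*(Q_k)$ with $Q_k\succeq0$. Hence

$$p^TMq=\lim\ \langle P_k\otimes Q_k,\ (L\otimes L')(Z)\rangle\ge0 .$$

A linear function that is nonnegative on a cone and vanishes at an interior point is zero. In the case of equality, apply this first to $p'\mapsto p'^TMq$, and then, for each $p'\in K^*$, to $q'\mapsto p'^TMq'$. Since $K^*$ spans the space, $M=0$. Q.E.D.

Now let $(\pi,L)$ and $(\pi',L')$ describe $X$ and $Y$, and write $\Lambda=L\otimes L'$. Introduce matrix variables $\tilde U,\tilde V,\tilde W$, and put $U=\pi\tilde U\pi'^T$, $V=\pi\tilde V\pi'^T$, $W=\pi\tilde W\pi'^T$. They stand for $xy^T$, $\lambda xy^T$ and $\lambda^2xy^T$. Consider the convex system

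$$\text{(2.1)}\qquad \begin{pmatrix}\Lambda(\tilde U)&\Lambda(\tilde V)\\ \Lambda(\tilde V)&\Lambda(\tilde W)\end{pmatrix}\succeq0,\qquad \Lambda(\tilde V)\succeq0,\qquad e^TUe'=1,$$

$$\text{(2.2)}\qquad VB^T-UA^T\in X\otimes X^*,\qquad A^TV-B^TW\in Y^*\otimes Y .$$

**THEOREM 1:** Under the assumptions above, (2.1)–(2.2) is consistent. Every solution has $e^TVe'=\lambda$, and $x=Ue'$, $y=U^Te$ are optimal strategies. Every normalized optimal pair arises in this way.

**PROOF:** Let $x=\pi z$, $y=\pi'z'$ be a normalized optimal pair, with $L(z)\succeq0$ and $L'(z')\succeq0$. Take $\tilde U=zz'^T$, $\tilde V=\lambda\tilde U$, $\tilde W=\lambda^2\tilde U$. Then (2.1) holds. The matrices in (2.2) are $x((\lambda B-A)y)^T$ and $\lambda((A-\lambda B)^Tx)y^T$, so (2.2) follows from (1.2).

Now take any solution. By (2.1), the cone $X\otimes Y$ contains $U$, $V$, and

$$M(\mu)=W-2\mu V+\mu^2U\qquad\text{for every real }\mu .$$

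Choose an optimal pair $x^*,y^*$, and put $p=By^*$, $q=B^Tx^*$. By the positivity of the denominator, these are interior points of $X^*$ and $Y^*$. Write $u=p^TUq$, $v=p^TVq$, $w=p^TWq$.

Apply Lemma 1 to the first matrix of (2.2) with the vectors $p,x^*$, and then to $U$ with the help of (1.2). This gives

$$\text{(3.1)}\qquad v\ \ge\ p^TUA^Tx^*\ \ge\ \lambda u .$$

Apply it to the second matrix with the vectors $y^*,q$, and then to $V$. This gives

$$\text{(3.2)}\qquad w\ \le\ (Ay^*)^TVq\ \le\ \lambda v .$$

Therefore $p^TM(\lambda)q=(w-\lambda v)-\lambda(v-\lambda u)\le0$, and Lemma 1 yields $M(\lambda)=0$.

For $p'\in X^*$ and $q'\in Y^*$, the polynomial $p'^TM(\mu)q'$ is nonnegative and vanishes at $\lambda$, so its derivative vanishes there. Hence $V=\lambda U$ and $W=\lambda^2U$. In particular $e^TVe'=\lambda$.

By Lemma 1, $x=Ue'$ lies in $X$ and $y=U^Te$ lies in $Y$. Both are normalized. Multiply the first matrix of (2.2) on the left by $e^T$, and the second on the right by $e'$. Lemma 1 and $\lambda>0$ then give (1.2). Q.E.D.

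**REMARK 1:** To maximize the least of $n$ linear ratios over a polytope, homogenize the polytope as in [5] to a cone $X=\{x:Dx\ge0\}$, and take $Y=\mathbb R^n_+$. The columns of $A$ and $B$ are the numerators and denominators, and $e$ selects the homogenizing coordinate. The system becomes

$$\text{(4)}\qquad\begin{aligned}&(DV)_{ij}^2\le (DU)_{ij}(DW)_{ij},\qquad DU,\ DV,\ DW\ge0,\qquad e^TU\mathbf 1=1,\\ &VB^T-UA^T=ZD,\qquad DZ\ge0,\qquad A^TV\ge B^TW .\end{aligned}$$

These are second-order cone constraints in $U,V,W,Z$. Taking $Y$ to be the semidefinite cone instead gives the generalized eigenvalue problem.

**REMARK 2:** No linear program with coefficients rational in the data can serve. For mixed strategies with $A=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ and $B=\begin{pmatrix}1&1\\2&1\end{pmatrix}$, the value is $(\sqrt{13}-1)/2$.

**REMARK 3:** The value is stable under errors. For mixed strategies, (2.2) reads $UA^T\le VB^T$ and $B^TW\le A^TV$. Suppose that these inequalities are violated by at most $\epsilon$ in each entry, that (2.1) holds, and that $b_0\le B_{ij}\le b_1$ with $b_0>0$. The argument for (3.1)–(3.2) gives $p^TM(\lambda)q\le\epsilon b_1(n+\lambda m)$. Since $\sum W_{ij}\ge(\sum V_{ij})^2$, we obtain

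$$\Big(\sum V_{ij}-\lambda\Big)^2\le \epsilon\, b_1(n+\lambda m)/b_0^2 .$$

## SEQUENCES OF PROGRAMS

From now on $n$ denotes the number of data. A *system* with data $a$ and variables $x$ consists of finitely many linear matrix inequalities, affine in $x$ with rational coefficients, and finitely many *data equations*

$$\text{(5)}\qquad x_i=a_l\,x_h .$$

Matrix inequalities whose coefficients are polynomials in the data take this form after auxiliary variables are introduced. The *size* of a system is the length of its description. Its *order* is the largest order of its matrices. Thus order 1 means linear constraints, and order 2 means second-order cone constraints. A system *determines* a number, for given data, if it is consistent and $x_1$ equals that number in every solution. Vectors are determined in the same way.

A *procedure* on $\Theta\subseteq\mathbb R^n$ starts from $(a_1,\dots,a_n)=\theta$ and produces $a_{n+1},\dots,a_{n+T}$. Its $j$th step is a system $S_j$ whose data are among $a_1,\dots,a_{j-1}$ and which determines $a_j$ whenever $\theta\in\Theta$. A designated list of the $a_j$ is the answer $f(\theta)$. The size of the procedure is the sum of the sizes of its steps and the numbers of inputs and outputs. Its order is the largest order of a step.

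The following steps are available.

(a) Rational constants, sums and products.

(b) Division. The equations $x=az$, $a^2x=a$ determine $x=1/a$ if $a\ne0$, and $x=0$ otherwise.

(c) Tests. The constraints $0\le x\le1$, $x=az$, $z\ge0$, $a\le ax$ determine $x=1$ if $a>0$, and $x=0$ otherwise.

(d) The value of a linear or semidefinite program whose primal and dual optima are attained and equal. The system consists of the primal constraints, the dual constraints, and equality of the two functionals.

(e) The value of a ratio game, by Theorem 1.

If $\sigma$ is the outcome of a test, $\sigma a+(1-\sigma)b$ selects one of two numbers. Procedures can therefore branch and sort, a step on a branch not taken being supplied with harmless data. In particular, a real-number machine with rational constants that stops within $T$ operations unrolls into a procedure of size polynomial in $n+T$ that uses only (a)–(c). This is the usual simulation of machines by algebraic circuits [3, Ch. 18].

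Write

$$\mathcal Q=\Big\{(t,y,s):\begin{pmatrix}t&y\\y&s\end{pmatrix}\succeq0\Big\}.$$

We say that a point of $\mathcal Q$ *holds* $a$, with *weight* $t$, if it equals $t(1,a,a^2)$. On $\mathcal Q$ we have

$$\text{(6)}\qquad s-2ay+a^2t\ge0,$$

with equality exactly when the point holds $a$. Indeed, equality says that the matrix annihilates $(a,-1)^T$.

**LEMMA 2:** The real roots of a nonzero polynomial of degree at most $d$ can be listed, from its coefficients, by a procedure of order 2 and of size polynomial in $d$.

**PROOF:** First let $P(x)=\sum_{i=0}^k c_ix^i$ have $c_0<0<c_k$ and just one change of sign in its coefficients. Let $r$ be its positive root, and write $P=(x-r)\sum q_jx^j$. Then

$$q_jr^{j+1}=-\sum_{i\le j}c_ir^i=\sum_{i>j}c_ir^i,$$

and one of these two expressions is visibly positive for each $j<k$. Consider the system

$$m_0=1,\qquad (m_j,m_{j+1},m_{j+2})\in\mathcal Q\quad(0\le j<k),\qquad \sum c_im_i=\sum c_im_{i+1}=0 .$$

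It is satisfied by $m_i=r^i$. For any solution, replacing $x^i$ by $m_i$ in $(x-r)P$ gives

$$\sum_j q_j\,(m_{j+2}-2rm_{j+1}+r^2m_j)=0 .$$

By (6) every term vanishes, so the system determines $m_1=r$.

For a general polynomial, find the degree by tests. Then find the roots of the successive derivatives, from the highest down to the polynomial itself. Let $g$ be the next one to be treated, of degree $k$. Cauchy's bound supplies an interval containing all the roots concerned. Subdivide it at the known roots of $g',g'',\dots$, and test the division points directly. A piece $[\alpha,\beta]$ has a root of $g$ in its interior only if $g(\alpha)g(\beta)<0$, and then it has just one. We may suppose $g(\alpha)<0$. Write

$$g(\alpha+(\beta-\alpha)\xi)=\sum_i b_i\binom ki\xi^i(1-\xi)^{k-i}.$$

These Bernstein coefficients start at $g(\alpha)$ and end at $g(\beta)$. Their differences are positive multiples of the Bernstein coefficients of $g'$, and the same holds for each derivative. No derivative changes sign on $[\alpha,\beta]$. By downward induction, the coefficients of each derivative are monotone and of one sign. Hence the $b_i$ are monotone. The substitution $\xi=x/(1+x)$ now reduces the problem to the first case, with $c_i=b_i\binom ki$. There are $O(d^3)$ pieces in all. Q.E.D.

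An *equivalent* of a map $f$ on $\Theta$ is a program

$$\text{(7)}\qquad\begin{aligned}&\text{minimize}&&\sum_{j=1}^n\,(s_j-2\theta_ju_j+\theta_j^2)\\&\text{subject to}&&(u,s,t,y,\dots)\in C\end{aligned}$$

with two properties. The set $C$ is given by linear matrix inequalities with rational coefficients and does not depend on $\theta$. For every $\theta\in\Theta$ the minimum is attained and is zero, and every optimal solution has $t^*>0$ and $y^*/t^*=f(\theta)$. The terms $\theta_j^2$ are constants and do not affect the optimal solutions. The equivalent is *regular* if $C$ is compact.

To construct equivalents we must express (5) by convex constraints when $a_l$ is itself unknown. The next lemma does this at a fixed cost for each equation.

**LEMMA 3:** Let $Z$ hold $a$ with weight $t$. Then both points $Z\pm(\xi,\eta,\zeta)$ lie in $\mathcal Q$ if and only if $\eta=a\xi$, $\zeta=a^2\xi$ and $|\xi|\le t$.

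**PROOF:** If both points lie in $\mathcal Q$, the two values of (6) are nonnegative and sum to zero. So both points hold $a$, with weights $t\pm\xi\ge0$. The converse is immediate. Q.E.D.

**THEOREM 2:** Let $f$ be computed on $\Theta$ by a procedure of size $N$ and order at most $\omega$, where $\omega\ge2$. Then the following can be constructed in polynomial time, with order at most $\omega$:

(i) an equivalent of $f$;

(ii) a single system with data $\theta$ that determines $f(\theta)$ for all $\theta\in\Theta$.

Suppose further that $M\ge1$ is an integer which, for every $\theta\in\Theta$, bounds in absolute value the coordinates of $\theta$ and of some solution of each step. Then one can also construct

(iii) a regular equivalent of order at most $\omega$ and of size polynomial in $N+\log M$.

**PROOF:** We first build a homogeneous set of constraints that contains no data. For every $j\le n+T$ introduce $Z_j=(t_j,u_j,s_j)\in\mathcal Q$. For $j>n$ make three copies of $S_j$, with variables $x^0,x^+,x^-$ and new weights $\tau^0,\tau^+,\tau^-\ge0$. In each copy, multiply the constant terms by the weight, and replace each data equation (5) by

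$$\text{(8.1)}\qquad Z_l\pm(x_h,x_i,\zeta)\in\mathcal Q,$$

where $\zeta$ is a new variable. All copies share the points $Z_l$, so earlier steps are never copied again. Join the three copies by

$$\text{(8.2)}\qquad t_j=\tau^0,\qquad u_j=x_1^0=\tau^+-\tau^-,\qquad s_j=x_1^+-x_1^- .$$

Finally, introduce $t$ and $y$. If $a_j$ is the $i$th output, require

$$\text{(8.3)}\qquad Z_j\pm(t,y_i,\zeta_i)\in\mathcal Q .$$

Fix $\theta\in\Theta$. We establish two facts about these constraints.

*First, if $Z_1,\dots,Z_n$ hold $\theta_1,\dots,\theta_n$, then $y=tf(\theta)$.* Suppose inductively that $Z_l$ holds $a_l$ for all $l<j$. By Lemma 3, each copy $(x,\tau)$ of $S_j$ satisfies the true data equations. If $\tau>0$, then $x/\tau$ solves $S_j$, so $x_1=a_j\tau$. If $\tau=0$, adding $x$ to a solution of $S_j$ gives another solution, so $x_1=0=a_j\tau$. Now (8.2) gives $u_j=a_jt_j$ and $s_j=a_ju_j$, so $Z_j$ holds $a_j$. The assertion follows from (8.3).

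*Second, let $M\ge1$ bound $\theta$ and one solution $\bar x$ of each step. Then there is a solution in which $Z_1,\dots,Z_n$ hold the data with weight 1, $t=M^{-2T}$, and no variable exceeds $M^2$ in absolute value.* For $j>n$ let $Z_j$ hold $a_j$ with weight $t_j=M^{-2(j-n)}$. Take $\tau^0=t_j$, $\tau^\pm=t_j\max(\pm a_j,0)$, and $x=\tau\bar x$ in each copy. The coordinates of $x$ are at most $M^2t_j$ in absolute value, and every earlier weight is at least this large. So Lemma 3 provides the $\zeta$ in (8.1), and likewise the variables in (8.3).

For (i), add $t_1=\dots=t_n=1$ and $(t,1,r)\in\mathcal Q$, with a new variable $r$. The last constraint can be met exactly when $t>0$. By (6), the functional in (7) is nonnegative, and it vanishes exactly when $Z_1,\dots,Z_n$ hold the data. The second fact, with $M$ depending on $\theta$, shows that zero is attained. The first fact gives $y^*/t^*=f(\theta)$.

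For (ii), add instead $t=1$ and the data equations $u_j=\theta_jt_j$, $s_j=\theta_ju_j$ for $j\le n$. This system is consistent by the second fact and homogeneity. It determines $y=f(\theta)$ by the first.

For (iii), add $t_1=\dots=t_n=1$ and $t=M^{-2T}$, and bound every variable by $M^2$ in absolute value. Then argue as for (i). Q.E.D.

**REMARK 4:** The numbers of variables and constraints grow only by a constant factor. For example, consider a game of attrition whose positions can be repeated but, once left, are never revisited. Let $P^l_{ij}$ be the probability of passing from a given position to position $l$ under moves $i,j$. Assume that the terminal payoffs are positive and that every pair of moves has a positive probability of leaving. The value of the position is that of the ratio game with $A=\sum_l v_lP^l$ and $B=\sum_lP^l$, where the $v_l$ are the values of the later positions. Theorems 1 and 2 solve the whole game by one second-order cone program. Its constraints depend only on the numbers of positions and moves.

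## REGULAR EQUIVALENTS

The feasible set in Theorem 2(i) is unbounded, and nearly optimal solutions need not give nearly correct answers. The remedy used in [5] for unbounded variables is an artificial bound. Here no one bound need serve for all data, since a divisor or a tested number may be arbitrarily near zero. We shall show that a sufficient bound can be found in $n+1$ trials, each of which depends continuously on the data.

**THEOREM 3:** Let $\Theta$ be a compact set defined by a Boolean combination of rational polynomial inequalities, of total length and degree at most $N$. Let $f$ be continuous on $\Theta$ and computed by a procedure of size at most $N$ and order at most $\omega$, where $\omega\ge2$. Suppose that the coordinates of $\theta$ and $f(\theta)$ are at most $2^N$ in absolute value. Then $f$ has a regular equivalent of order at most $\omega$ and of size polynomial in $N$.

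The proof requires three lemmas. Call a number *moderate* if it is at most $2^{\mathrm{poly}(N)}$. Call a set *short* if it is defined by a first-order formula over the reals with polynomially many variables and a bounded number of quantifier blocks, whose integer polynomials are moderate in number, degree and coefficient length. Effective quantifier elimination [2, Theorem 14.16] shows that a short set also has a quantifier-free definition with moderate bounds. We use this a bounded number of times in succession, so all the polynomials implicit in the word "moderate" are universal.

**LEMMA 4:** For a short set $F$, the following hold for every $E$ above a moderate threshold.

(i) If $F\subseteq\mathbb R^k$ has empty interior, it contains no point with $0<v_1\le2^{-E}$ and $0<v_{i+1}\le v_i^E$ for all $i<k$.

(ii) Let $F\subseteq(0,\tfrac12]\times(0,\infty)$. Suppose that, for each $\epsilon_0>0$, the coordinate $\eta$ is bounded away from zero on $\{(\epsilon,\eta)\in F:\epsilon\ge\epsilon_0\}$. Then $\eta\ge\epsilon^E$ on $F$.

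**PROOF:** (i) Each point of $F$ is a zero of a nonzero polynomial $P$ in a quantifier-free definition, since otherwise it would be an interior point. Choose a moderate $H$ such that these polynomials have degree at most $H$ and coefficients whose absolute values sum to at most $2^H$. Let $E\ge H+1$, and let $v$ be a point of the stated kind.

Order the monomials of $P$ by the exponent of $v_k$, then by that of $v_{k-1}$, and so on. Let $v^\alpha$ be the first and $v^\beta$ any other. At the largest index $i$ where they differ, $\beta_i>\alpha_i$. If $i=1$, then $v^\beta/v^\alpha\le v_1$. If $i>1$, then $v^\beta/v^\alpha\le v_i/v_{i-1}^H\le v_1$. Hence $|P(v)|\ge v^\alpha(1-2^Hv_1)>0$, and $v\notin F$.

(ii) Put $\varphi(\epsilon)=\min\big(1,\inf\{\eta:(\epsilon',\eta)\in F,\ \epsilon'\ge\epsilon\}\big)$. This function is positive and nondecreasing, and its graph is short. By (i) there is a moderate $E_0$ with $\varphi(\epsilon)>\epsilon^{E_0}$ for $\epsilon\le2^{-E_0}$. For $2^{-E_0}<\epsilon\le\frac12$, monotonicity gives $\varphi(\epsilon)>2^{-E_0^2}\ge\epsilon^{E_0^2}$. Any $E\ge E_0^2$ will do. Q.E.D.

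We may treat the coordinates of $f$ one at a time. After scaling steps, we may also assume $\Theta\subseteq[-1,1]^n$ and $|f|\le1$. Write the system of Theorem 2(ii) as one block-diagonal inequality

$$G_0(\theta)+\sum_{i\ge1}x_iG_i(\theta)\succeq0,$$

which determines $x_1=f(\theta)$. The matrices are affine in $\theta$. Multiply them by a common positive rational so that each has norm at most 1 on the cube. For $0\le\delta\le1$ consider

$$\text{(9)}\qquad \delta G_0(\theta)+\sum_{i\ge1} z_iG_i(\theta)+\rho I\succeq0,\qquad |z_i|\le1,\qquad\rho\ge0,$$

and let $\rho(\theta,\delta)$ be the least feasible $\rho$. It measures the inconsistency caused by the artificial bound $|x_i|\le1/\delta$.

The function $\rho$ is continuous, being the minimum of a continuous function over a fixed cube, and its graph is short. Taking $z=0$ shows that $\rho(\theta,\delta)\le\delta$. Taking $z=\delta x$ for a solution $x$ shows that, for each $\theta$, we have $\rho(\theta,\delta)=0$ for all small $\delta$.

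**LEMMA 5:** There are a moderate $E_1$ and a short set $\Gamma\subseteq\Theta\times(0,\infty)$, with finite fibers $\Gamma_\theta$, having the following property. If $0<\delta\le2^{-E_1}$ and $\rho=\rho(\theta,\delta)>0$, then $\Gamma_\theta$ meets the interval $[\rho^{E_1},\delta^{1/2}]$.

**PROOF:** Take a quantifier-free definition of the graph of $\rho$. Write its polynomials as $P=\sum c_{ij}(\theta)\delta^i\rho^j$, with $i+j\le H$ and $H$ moderate. Put

$$J_\theta=\{\delta\in(0,1]:\ \rho(\theta,\delta)\ge\delta^{H+1}\}.$$

This set is bounded away from zero, so it is a finite union of closed intervals. Let $\Gamma_\theta$ consist of the left endpoints of its components, together with all ratios $|c_{ij}(\theta)/c_{i'j'}(\theta)|$ of nonzero coefficients of one polynomial. Then $\Gamma$ is short and has finite fibers.

Suppose first that $0<\rho<\delta^{H+1}$. The graph of $\rho(\theta,\cdot)$ has empty interior in the plane. So $(\delta,\rho)$ is a zero of some $P$ whose coefficients do not all vanish at $\theta$. Divide by the coefficient of largest absolute value.

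Assume that $\Gamma_\theta$ misses $[\rho^{H+1},\delta^{1/2}]$. Then each coefficient is either large, exceeding $\delta^{1/2}$ in absolute value, or small, less than $\rho^{H+1}$. Among the large ones choose the least $j$, and then the least $i$. Put $\mu=\delta^i\rho^j$, so that $\mu\ge\rho^H$. The chosen term exceeds $\delta^{1/2}\mu$ in absolute value. Every other term with a large coefficient is at most $\delta\mu$, because it has either the same $j$ and a greater $i$, or an extra factor $\rho<\delta^{H+1}$. Every term with a small coefficient is at most $\rho^{H+1}\le\delta\mu$. Thus

$$|P|\ge\big(\delta^{1/2}-(H+1)^2\delta\big)\mu>0$$

when $\delta<(H+1)^{-4}$. This is a contradiction.

Suppose next that $\delta\in J_\theta$, and let $v\in\Gamma_\theta$ be the left endpoint of its component. The pair $(\delta,v)$ belongs to the short set

$$F=\{(\delta,v):\ 0<v\le\delta\le\tfrac12,\ \ [v,\delta]\subseteq J_{\theta'}\text{ for some }\theta'\in\Theta\}.$$

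Suppose there were points of $F$ with $\delta\ge\epsilon_0>0$ and $v\to0$. A subsequence of the corresponding $\theta'$ would converge to some $\theta''\in\Theta$. By continuity $(0,\epsilon_0]\subseteq J_{\theta''}$, which is impossible. So Lemma 4(ii) applies, and $\rho^{E_1}\le\delta^{E_1}\le v\le\delta$ for a moderate $E_1$. Enlarging $E_1$ covers both cases. Q.E.D.

**LEMMA 6:** For every $E$ above a moderate threshold and every $\theta\in\Theta$, the sequence

$$\text{(10)}\qquad \delta_0=2^{-E},\qquad \rho_k=\rho(\theta,\delta_k),\qquad \delta_{k+1}=\rho_k^E$$

has an index $k\le n$ with $\delta_k>0$ and $\rho_k=0$.

**PROOF:** Let $F$ be the set of points $(v_0,\dots,v_n)$ whose coordinates all lie in a single fiber of $\Gamma$. It is short and does not depend on $E$. Since the fibers are finite, it has dimension at most $n$, and so has empty interior in $\mathbb R^{n+1}$. Let $E_2\ge1$ be an exponent given for it by Lemma 4(i), and let $E\ge2E_1E_2$.

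The $\delta_k$ do not increase. If $\rho_0,\dots,\rho_n$ were all positive, Lemma 5 would give $v_k\in\Gamma_\theta$ with $\rho_k^{E_1}\le v_k\le\delta_k^{1/2}$. Then $v_0\le2^{-E_2}$ and $v_{k+1}\le\rho_k^{E/2}\le v_k^{E_2}$, contrary to the choice of $E_2$. So some $\rho_k$ with $k\le n$ vanishes, and at the first such index $\delta_k>0$. Q.E.D.

**PROOF OF THEOREM 3:** The points $(\theta,\delta,z,\rho)$ that satisfy (9), with $\theta\in\Theta$ and $\delta,\rho\in[0,1]$, form a compact set. On it the function

$$\Delta=|z_1-\delta f(\theta)|$$

is continuous and at most 2. This is where the continuity of $f$ is used. Also, $\Delta=0$ wherever $\rho=0$. For $\delta>0$ this holds because $z/\delta$ solves the system that determines $f(\theta)$, and for $\delta=0$ because $z$ is a recession direction of that system. Apply Lemma 4(ii) to the short set of pairs $(\Delta/4,\rho)$ with $\Delta>0$. It gives

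$$\text{(11)}\qquad |z_1-\delta f(\theta)|\le4\rho^{1/E}.$$

Fix a moderate power of two, $E$, for which both (11) and Lemma 6 hold. We now give a new procedure for $f$ in which every step has a bounded solution.

The procedure first computes (10) for $k=0,\dots,n$. Each power takes $\log_2E$ squarings of numbers in $[0,1]$. For $\rho_k$, the minimax theorem gives

$$\rho(\theta,\delta)=\max\Big\{-\delta\langle G_0,R\rangle-\sum_{i\ge1}|\langle G_i,R\rangle|\ :\ R\succeq0,\ \operatorname{tr}R\le1\Big\},$$

where $R$ has the same blocks as the $G_i$. So $\rho(\theta,\delta)$ is determined by (9) together with

$$R\succeq0,\qquad \operatorname{tr}R\le1,\qquad h_i\ge\pm\langle G_i,R\rangle,\qquad \rho\le-\delta\langle G_0,R\rangle-\sum h_i .$$

The last step has data $\theta,\delta_k,\rho_k$ and variables $y,z^k,\epsilon_k$. For each $k\le n$ it requires that $(\theta,\delta_k,z^k,\rho_k)$ satisfy (9), and that

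$$\text{(12)}\qquad |z^k_1-\delta_ky|\le4\epsilon_k,\qquad \epsilon_k^E\le\rho_k .$$

The power is expressed by a chain of $\log_2E$ constraints of the form $(1,\xi,\xi')\in\mathcal Q$.

This step is consistent. Take $y=f(\theta)$, let $z^k$ attain the minimum in (9), put $\epsilon_k=\rho_k^{1/E}$, and use (11). In any solution, the index $k$ of Lemma 6 has $\epsilon_k=0$, so that $\delta_ky=z^k_1=\delta_kf(\theta)$ with $\delta_k>0$. Hence the step determines $y=f(\theta)$.

The new procedure has polynomial size and order at most $\omega$. Each step has a solution whose displayed variables lie in $[-1,1]$. The auxiliary variables needed to reach the form (5), and those of the scaling steps, are bounded by a moderate $M$. Theorem 2(iii) completes the proof. Q.E.D.

In a regular equivalent, compactness ensures that $y/t$ tends to $f(\theta)$, uniformly on the compact set $\Theta$, as the functional (7) tends to zero over feasible points.

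The results can now be collected, with their converses. "Semialgebraic" here means definable with rational coefficients.

**THEOREM 4:** Let $f$ be a map on a semialgebraic set $\Theta$. In each row, either statement implies the other.

| | The map | The conic program |
|---|---|---|
| (i) | $f$ is semialgebraic. | $f$ has an equivalent. |
| (ii) For compact $\Theta$ | $f$ is semialgebraic and continuous. | $f$ has a regular equivalent. |
| (iii) For a family of maps and $\omega\ge2$ | There are procedures of polynomial size and order at most $\omega$. | There are equivalents of polynomial size and order at most $\omega$. |

In (i) and (ii) the equivalent can be taken to be a second-order cone program.

**PROOF:** Let the graph of a coordinate of $f$ be defined by sign conditions on polynomials $P_i(\theta,y)$. The value of that coordinate is a root of some $P_i(\theta,\cdot)$ that is not identically zero, since otherwise nearby values of $y$ would satisfy the same conditions. List the roots by Lemma 2, test the conditions, and select the right root. This is a procedure of order 2. Theorems 2 and 3 now give all the implications from left to right.

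Conversely, a map with an equivalent is semialgebraic by quantifier elimination. If the equivalent is regular and $\theta^k\to\theta$, every subsequence of optimal solutions has a further subsequence converging to an optimal solution for $\theta$. That solution has $t>0$, so $f(\theta^k)\to f(\theta)$.

For (iii), add to $C$ the constraint that the functional (7) be at most zero. Multiply the constant terms by a new nonnegative weight, and set $t=1$. The equation $y=tf(\theta)$ holds on the optimal set and on its recession directions. So the resulting system determines $f(\theta)$, and it supplies a procedure with one step for each coordinate. Q.E.D.

**REMARK 5:** Let $K$ be a nonempty compact semialgebraic set, convex or not. The map that sends $c$ to the lexicographically least maximizer of $c^Tx$ over $K$ is semialgebraic. So one fixed second-order cone set solves every linear optimization problem over $K$. This does not conflict with [8, 18], because $K$ is not claimed to be a projection of that set. The functional acts on the variables $(u,s)$, while the answer is read from $(y,t)$.

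## CONCLUSION

The replacement of a sequence of programs by a single one is not peculiar to one linear ratio. Once the constraint $y^2\le ts$ is admitted, it extends to any number of linear ratios, to ratio games on polytopes, and to every finite algebraic computation on real data.

Theorems 2 and 3 concern exact representation. The programs they produce may be very badly conditioned, and no faster algorithm is claimed. Nor is polynomial size claimed for problems, such as general sums of ratios, for which no procedure of polynomial size is known. The system of Theorem 1 is explicit and, for matrix games, has the error bound of Remark 3. We leave open whether a system of polynomial size exists for stochastic games in which many positions can be revisited.
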